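# Exact Margin Asymptotics of Entropy Regularization

Claude

*Autonomous unpublished manuscript*

Entropy regularization fits a classifier to labeled examples while asking for confident predictions on unlabeled ones. Grandvalet and Bengio proved that, for two separable classes, the margin of this classifier tends to the transductive maximum as the bound $B$ on the weights grows. In this paper, we determine the exact rate, for any number of classes and without assuming separability or general position. The rate is governed by $\rho$, the share of the support vector multipliers carried by unlabeled examples. Among labelings of maximal margin, the criterion selects one with the smallest share. If $\rho<1$, the margin falls short of its maximum by $(\rho\ln B+O(1))/B$. If $\rho=1$, the numerator is, up to a bounded term, a multiple of a single iterated logarithm. For two classes, we list all possible rates in each dimension $d\ge2$ and show that each of them occurs. Finally, the $1/B$ rate of supervised learning is restored on all separable samples if and only if the weight of the entropy term is of order $1/B$.

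## 1 Introduction

This paper studies the link between minimum entropy logistic regression and the transductive support vector machine. Theorem 9.1 of Grandvalet and Bengio [2006] considers two classes, linearly separable labeled examples, and the constraint $\|\mathbf w\|\le B$. It states that the margin of the minimum entropy classifier, measured on all examples, approaches the largest possible margin as $B\to\infty$. It gives no rate, and it does not say which classifier is approached when several labelings are tied.

Supervised theory suggests answers to both questions: a margin error of order $1/B$, and ties broken by comparing the next smallest margins [Nacson et al., 2019]. We show that both answers are wrong for entropy regularization. An example with a large score difference $g$ costs about $e^{-g}$ if it is labeled, and about $\lambda g e^{-g}$ otherwise. Unlabeled examples thus receive a relative weight that grows with $B$, and they push the boundary towards the labeled ones. We compute this displacement up to a bounded term, and up to a vanishing term in the main case.

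Section 2 defines the limit problem, and section 3 states the results. Earlier work is discussed in section 4, and section 5 gives examples. The proofs follow the conclusion, in sections 7 and 8.

## 2 Derivation of the Limit Problem

We first write the criterion for $M$ classes. We then extend the margin to samples that may not be separable, and define the quantity that drives its convergence.

### 2.1 Criterion

The inputs are $x_1,\dots,x_n\in\mathbb R^d$. The first $l$ have labels $y_i\in\{1,\dots,M\}$, where $M\ge2$, and every class has a labeled example. The model is

$$P(m|x;\theta)\propto e^{f_m(x;\theta)},\qquad f_m(x;\theta)=\mathbf w_m^\top x+b_m .$$

The parameter $\theta$ ranges over the space $\Theta$ defined by $\sum_m\mathbf w_m=0$ and $\sum_m b_m=0$, with inner product $\langle\theta,\theta'\rangle=M\sum_m(\mathbf w_m^\top\mathbf w'_m+b_mb'_m)$. Let $Q$ be the orthogonal projection that sets the intercepts to zero. Then $\|Q\theta\|^2=\sum_{m<m'}\|\mathbf w_m-\mathbf w_{m'}\|^2$. For $M=2$, this is the usual logistic model, with $\mathbf w=\mathbf w_1-\mathbf w_2$, $b=b_1-b_2$ and $\|Q\theta\|=\|\mathbf w\|$.

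Let $H$ denote Shannon entropy and fix $\lambda>0$. With its sign reversed, the criterion of Grandvalet and Bengio is

$$J(\theta)=-\sum_{i\le l}\ln P(y_i|x_i;\theta)+\lambda\sum_{i>l}H\big(P(\cdot|x_i;\theta)\big). \tag{1}$$

We write $S_B$ for the set of global minimizers of $J$ subject to $\|Q\theta\|\le B$, and put $J^*=\inf_\Theta J$.

If $J^*$ is attained, then for large $B$ the elements of $S_B$ are ordinary unconstrained minimizers. We therefore study the remaining case, where $J^*$ is not attained.

### 2.2 Which Classes Remain Plausible?

Without separability, some examples keep several plausible classes in the limit. A *pattern* $T$ assigns to each example a nonempty set $T_i$ of classes, with $y_i\in T_i$ for $i\le l$. We attach three objects to it.

- $V_T$ is the subspace of those $v\in\Theta$ for which $f_m(x_i;v)$ is constant over $m\in T_i$, for each $i$.
- Each *pair* $j=(i,m)$ with $m\notin T_i$ has a *gap*
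$$g_j(\theta)=\frac1{|T_i|}\sum_{m'\in T_i}f_{m'}(x_i;\theta)-f_m(x_i;\theta).$$
We set $s_j=1$ if $x_i$ is unlabeled, and $s_j=0$ otherwise.
- $J_T$ is the criterion (1), with the posterior of example $i$ restricted to $T_i$ and renormalized. It is invariant under translations by $V_T$.

The pattern is *realizable* if some $v\in V_T$ has all its gaps positive. In that case

$$J_T(\theta)=\lim_{\tau\to\infty}J(\theta+\tau v)\ge J^*\quad\text{for all }\theta .$$

A realizable pattern is *optimal* if $J_T$ takes the value $J^*$. Section 7.2 shows that optimal patterns exist. Each has at least one pair, because $J^*$ is not attained by $J$. Its maximal margin is

$$\gamma_T=\max\Big\{\min_j g_j(v):\ v\in V_T,\ \|Qv\|\le1\Big\}>0. \tag{2}$$

Suppose that the labeled examples are *separable*, meaning that some $\theta$ gives each of them a strictly highest score in its own class. A small change of the intercepts removes all ties on unlabeled examples. Hence $J^*=0$, and this value is not attained. The optimal patterns are then exactly the separable labelings of the whole sample, and (2) is the support vector machine for such a labeling.

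### 2.3 A Measure of Reliance on Unlabeled Examples

Let $v_T$ solve (2). Then $\|Qv_T\|=1$, and $v_T/\gamma_T$ minimizes $\|Qv\|^2$ on $V_T$ under the constraints $g_j(v)\ge1$. By strict convexity, $Qv_T$ is unique. The normalized Lagrange multipliers of this quadratic program form the nonempty polytope

$$\Delta_T=\Big\{q\ge0:\ \sum_jq_j=1,\quad \sum_jq_jg_j(v)=\gamma_T\langle Qv_T,v\rangle\ \text{ for all }v\in V_T\Big\}. \tag{3}$$

Taking $v=v_T$ shows that $q_j>0$ requires $g_j(v_T)=\gamma_T$. The *unlabeled share* of $T$ is

$$\rho_T=\max_{q\in\Delta_T}\sum_js_jq_j\in[0,1].$$

Finally, with $T$ ranging over optimal patterns, we put

$$\gamma=\max_T\gamma_T,\qquad \rho=\min\{\rho_T:\gamma_T=\gamma\}. \tag{4}$$

In the separable case, $\gamma$ is the transductive maximum margin, and neither $\gamma$ nor $\rho$ depends on $\lambda$.

## 3 Convergence of the Margin

### 3.1 Selection and Rate

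Let $L_0=B$ and $L_{k+1}=\ln L_k$. All asymptotic statements refer to $B\to\infty$, with constants that may depend on the sample and on $\lambda$. We write $a\asymp a'$ when $a/a'$ stays between two positive constants.

**Theorem 1** *Assume that $J^*$ is not attained, as is the case when the labeled examples are separable. There are a nonempty finite family $\mathcal T$ of optimal patterns, and curves $\theta_T(B)\in S_B$ for $T\in\mathcal T$, with the following properties.*

*(a) Every $T\in\mathcal T$ satisfies $\gamma_T=\gamma$ and $\rho_T=\rho$. For large $B$, every $\theta\in S_B$ satisfies $\|Q\theta\|=B$ and lies within a constant distance of some $\theta_T(B)$.*

*(b) Each curve has an expansion*

$$\theta_T(B)=\sum_{k=0}^{K}\theta^kL_k+\theta^\infty+o(1),\qquad K\le(M-1)d, \tag{5}$$

*where $\theta^0$ solves the margin problem (2).*

*(c) Define the deficit $D$ by writing the margin as $\min_jg_j(\theta_T(B))/B=\gamma-D/B$. If $\rho<1$, then*

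$$D=\rho\ln B+O(1).$$

*If $\rho=1$, then either $D=O(1)$, or $D=\kappa L_k+O(1)$ with*

$$k=1,\ \ 0<\kappa<1,\qquad\text{or}\qquad k\ge2,\ \ 0<\kappa\le1. \tag{6}$$

*Here $k\le K$. For two classes, $k\ge2$ implies $k\le d-1$.*

By (a), these rates describe all minimizers. For two separable classes, the margin in (c) is the Euclidean distance from the boundary to the nearest example, so Theorem 9.1 of Grandvalet and Bengio is the statement $D=o(B)$.

The logarithmic loss needs no degeneracy. We have $0<\rho<1$ whenever the multipliers of a selected labeling are unique and give weight to both labeled and unlabeled examples. In the separable case with $\rho<1$, the bounded term can also be computed.

**Theorem 2** *Assume that the labeled examples are separable and that $\rho<1$. For $T\in\mathcal T$, let $q$ maximize $H(q)$ over the elements of $\Delta_T$ with $\sum_js_jq_j=\rho$. Along $\theta_T(B)$,*

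$$D=\rho\ln(\lambda\gamma B)+H(q)+\ln\max_{j:\,s_j=0}q_j+o(1). \tag{7}$$

### 3.2 All Rates Occur

**Theorem 3** *For every $(k,\kappa)$ satisfying (6), there is a two-class sample in $\mathbb R^{k+1}$, with separable labeled examples and $\gamma=\rho=1$, such that for every fixed $\lambda>0$ all elements of $S_B$ have margin*

$$1-\frac{\kappa L_k+O(1)}{B}.$$

Zero coordinates can be appended to these samples, and a bounded deficit occurs when there is no unlabeled example. Hence, for two classes in dimension $d\ge2$, the possible deficits are, up to bounded terms, exactly

$$0,\qquad \kappa\ln B\ \ (0<\kappa<1),\qquad \kappa L_k\ \ (2\le k\le d-1,\ 0<\kappa\le1).$$

### 3.3 Restoring the Supervised Rate

Formula (7) suggests lowering $\lambda$ as $B$ grows. Only one order of magnitude works.

**Proposition 4** *Let $\lambda=\lambda_B>0$ depend on $B$. The margin of the elements of $S_B$ is $\gamma-O(1/B)$ for every sample with separable labeled examples if and only if $\lambda_B\asymp1/B$.*

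## 4 Related Results

### 4.1 Minimum Entropy and Maximal Margins

The closest result is Theorem 9.1 of Grandvalet and Bengio [2006], which builds on a supervised result of Tong and Koller [2000]. Zhang and Boykov [2023] prove a margin maximizing property for entropy-based clustering. We know of no earlier lower bound on the margin error of criterion (1), and of no earlier rule for breaking its ties.

### 4.2 Supervised Regularization Paths

Rosset et al. [2003] prove margin maximization for a family of losses, including multiclass ones. For the exponential loss, Nacson et al. [2019, Lemma 3] bound the deficit by $\ln n$, and they describe a lexicographic rule for ties. Kini et al. [2021] show that constant weights in the loss leave the limit unchanged.

These works compare the minimizer with a rescaled maximal margin classifier, and so does section 7.2. In the separable case, this comparison readily gives $D=O(\ln B)$. Our contribution is the exact value of the deficit, with the selection rule and the list of rates.

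### 4.3 Gradient Descent

Iterated logarithms appear in the expansion of supervised gradient descent on degenerate data by Soudry et al. [2018], which is the model for (5). In their setting, the margin error is nevertheless always of the order of the inverse norm or smaller. Theorem 3 shows that, with unlabeled examples, every iterated logarithm can appear in the margin itself.

Splitting a nonseparable problem into a bounded part and a margin part is an idea of Ji and Telgarsky [2018]. Thrampoulidis [2024] uses equality constraints among plausible classes in a convex multiclass problem. Our patterns adapt these constructions to a nonconvex criterion, for which the split is not known in advance.

### 4.4 Tools

We use o-minimality to rule out oscillations, as Ji and Telgarsky [2020] do for deep networks. The maximum entropy multiplier in Theorem 2 parallels the dual limit of the exponential penalty method in linear programming [Cominetti and San Martín, 1994].

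## 5 Examples

### 5.1 Tied Labelings

On the real line, place class 2 examples at $-1$ and $0$, unlabeled examples at $4$, $6$ and $10$, and a class 1 example at $12$. Two thresholds reach the maximal margin $\gamma=2$. For each of them, the intercept in (3) forces the weight $1/2$ on both support vectors.

| Threshold | Sorted distances to the examples | Unlabeled share |
|---|---|---|
| 2 | 2, 2, 3, 4, 8, 10 | 1/2 |
| 8 | 2, 2, 4, 4, 8, 9 | 1 |

The lexicographic rule prefers the threshold 8. By Theorem 1, entropy regularization converges to the threshold 2 for every $\lambda>0$. Theorem 2 gives $D=\frac12\ln(2\lambda B)+o(1)$.

### 5.2 Conflicting Labels

Take a two-class sample with no input at the origin, whose labeled examples are strictly separated by a hyperplane through the origin. Add two examples at the origin with opposite labels. Together they cost at least $2\ln2$, with equality exactly when $b=0$. Thus $J^*=2\ln2$, and it is not attained.

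The optimal patterns keep both classes at the origin and a single class elsewhere. The labeled examples are not separable, but Theorem 1 applies. Its limit problem is the transductive support vector machine without intercept on the original sample.

## 6 Conclusion

The minimum entropy classifier approaches a transductive support vector machine, but its margin may converge more slowly than in supervised learning. The unlabeled share of the multipliers breaks ties between labelings and, when it is below one, gives the exact coefficient of the logarithmic loss. When it equals one, the deficit is bounded or follows a single iterated logarithm. On separable samples, an entropy weight of order $1/B$ removes the loss.

Like the theorem they improve, these results concern global optima for a fixed sample. They do not guarantee that a local search finds such an optimum.

## 7 Proof of Theorem 1

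We prove the selection rule, the expansion and the rates along one well-behaved path of minimizers. We then show that finitely many such paths account for all minimizers.

### 7.1 Preliminaries

**Tame functions.** Call a set or a function *tame* if it is first-order definable, with real parameters, in $(\mathbb R,+,\times,<,\exp)$. This structure is o-minimal [Wilkie, 1996]: every tame subset of $\mathbb R$ is a finite union of points and intervals. We use two standard consequences [van den Dries, 1998, chapters 3 and 6].

- A tame real function of $B$ is eventually monotone, so it has a limit in $[-\infty,\infty]$.
- A tame family of nonempty sets admits a tame selection.

In particular, for two positive tame functions, either one is negligible compared with the other, or they have the same order.

**Intercepts.** Let $c\ge0$, and suppose that $f_m(x_i;\theta)-f_{y_i}(x_i;\theta)\le c$ for all $i\le l$ and all $m$. Then $b_m-b_{y_i}\le c+\|x_i\|\,\|Q\theta\|$. Every class has a labeled example and the intercepts sum to zero, so

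$$\|\theta\|\le C\,(c+\|Q\theta\|), \tag{8}$$

where $C$ depends only on the sample.

This applies with $c=J(0)$ whenever $J(\theta)\le J(0)$. Hence $S_B$ is nonempty and compact, and its elements are $O(B)$. It also applies with $c=0$ to any $v\in V_T$ with nonnegative gaps. Hence the maximum in (2) is attained, and such a $v$ vanishes if $Qv=0$.

**Lemma 5** *Let $\theta$ vary at bounded distance from $V_T$, with all gaps $g_j=g_j(\theta)$ tending to infinity. Then*

$$J(\theta)-J_T(\theta)\asymp\sum_jg_j^{s_j}e^{-g_j}. \tag{9}$$

*Moreover, there are coefficients $c_j$, tame in $\theta$, such that for all $v\in V_T$,*

$$\langle\nabla J(\theta),v\rangle=-\sum_jc_jg_j(v),\qquad c_j\asymp g_j^{s_j}e^{-g_j}. \tag{10}$$

*If every $T_i$ is a singleton, then $c_j\sim(\lambda g_j)^{s_j}e^{-g_j}$.*

**Proof.** Fix an example $i$. Put $p_m=P(m|x_i;\theta)$ and $\eta=\sum_{m\notin T_i}p_m$. For $j=(i,m)$ we have $p_m\asymp e^{-g_j}$, and $p_m\sim e^{-g_j}$ if $T_i$ is a singleton.

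A labeled example contributes $-\ln(1-\eta)\sim\eta$ to $J-J_T$. For an unlabeled example, let $\tilde p$ be the posterior restricted to $T_i$. Then

$$H(p)-H(\tilde p)=-\eta H(\tilde p)-(1-\eta)\ln(1-\eta)+\sum_{m\notin T_i}p_m\ln\frac1{p_m}.$$

The first two terms are $O(\eta)$. The sum dominates them, since $\ln(1/p_m)=g_j+O(1)\to\infty$. This proves (9).

Up to a common shift of the scores of example $i$, moving along $v\in V_T$ lowers the score of each $m\notin T_i$ at speed $g_{(i,m)}(v)$ and leaves the others fixed. So $c_j$ is the derivative of the cost of example $i$ with respect to $f_m$. It equals $p_m$ for a labeled example, and $\lambda p_m(\ln(1/p_m)-H(p))$ for an unlabeled one. The estimates follow. ∎

### 7.2 The Selected Pattern

The family $S_B$ is tame. Fix any tame selection $\theta_B\in S_B$, defined for large $B$. We call it a *tame path*.

Let $T_i$ be the set of classes $m$ for which $\max_{m'}f_{m'}(x_i;\theta_B)-f_m(x_i;\theta_B)$ stays bounded. By tameness, $T_i$ is nonempty, and this difference tends to infinity for the other classes. Since $J(\theta_B)\le J(0)$, we have $y_i\in T_i$ for $i\le l$. Thus $T$ is a pattern.

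The linear forms that define $V_T$ are bounded along the path. Therefore the component of $\theta_B$ orthogonal to $V_T$ is bounded, and it converges to some $\nu$. All gaps tend to infinity, so for large $B$ the component of $\theta_B$ in $V_T$ realizes $T$. By (9),

$$J_T(\nu)=\lim J_T(\theta_B)=\lim J(\theta_B)=J^*.$$

Hence $T$ is optimal.

**A competitor.** Take an optimal pattern $T'$ with $\gamma_{T'}=\gamma$ and $\rho_{T'}=\rho$, and a point $\bar\theta$ with $J_{T'}(\bar\theta)=J^*$. In this paragraph, pairs and gaps refer to $T'$. Let $A=\{j:g_j(v_{T'})=\gamma\}$. Then $\rho$ is the value of the linear program

$$\max\Big\{\sum_{j\in A}s_jq_j:\ q\ge0,\ \ \sum_{j\in A}q_jg_j=\gamma\langle Qv_{T'},\cdot\rangle\text{ on }V_{T'}\Big\},$$

because evaluation at $v_{T'}$ enforces $\sum_jq_j=1$. Linear programming duality gives $h_0\in V_{T'}$ with $g_j(h_0)\ge s_j$ on $A$ and $\gamma\langle Qv_{T'},h_0\rangle=\rho$. The vector $h=h_0-(\rho/\gamma)v_{T'}$ then satisfies $\langle Qv_{T'},h\rangle=0$ and $g_j(h)\ge s_j-\rho$ on $A$. Consider

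$$\tilde\theta=\bar\theta+(B-\|\bar\theta\|-1)\,v_{T'}+h\ln B.$$

By orthogonality, $\|Q\tilde\theta\|\le B-1+o(1)$, so $\tilde\theta$ is feasible for large $B$. All its gaps are of order $B$ and at least $\gamma B+(s_j-\rho)\ln B-O(1)$. Since $J_{T'}(\tilde\theta)=J^*$, estimate (9) gives

$$J(\theta_B)-J^*\le J(\tilde\theta)-J^*=O(B^\rho e^{-\gamma B}).$$

**Consequences for $T$.** We return to the pairs of $T$. Since $J_T(\theta_B)\ge J^*$, estimate (9) yields

$$g_j(\theta_B)^{s_j}e^{-g_j(\theta_B)}=O(B^\rho e^{-\gamma B})\quad\text{for all }j.$$

Together with $\theta_B=O(B)$, this first gives $g_j(\theta_B)\asymp B$, and then

$$g_j(\theta_B)\ge\gamma B+(s_j-\rho)\ln B-O(1). \tag{11}$$

On the other hand, $\theta_B$ stays at bounded distance from $V_T$. So every $q\in\Delta_T$ satisfies

$$\sum_jq_jg_j(\theta_B)=\gamma_T\langle Qv_T,\theta_B\rangle+O(1)\le\gamma_TB+O(1). \tag{12}$$

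Average (11) with a $q$ of unlabeled share $\rho_T$ and compare with (12). The terms in $B$ give $\gamma_T\ge\gamma$, hence $\gamma_T=\gamma$. The terms in $\ln B$ then give $\rho_T\le\rho$, hence $\rho_T=\rho$. It also follows that (11) is an equality, up to $O(1)$, on the support of this $q$.

The limit $\theta^0=\lim\theta_B/B$ exists and belongs to $V_T$. By (11), it solves (2). In particular, $Q\theta^0=Qv_T$.

### 7.3 Multipliers

By (10), the derivative of $J$ at $\theta_B$ along $\theta^0$ is negative. So the constraint is active, $\|Q\theta_B\|=B$, and $\nabla J(\theta_B)=-\mu Q\theta_B$ for some $\mu>0$. The functions $\alpha_j=c_j/\mu$ are positive and tame, and

$$\langle Q\theta_B,v\rangle=\sum_j\alpha_jg_j(v)\qquad\text{for all }v\in V_T. \tag{13}$$

Taking $v=\theta^0$ gives $\sum_j\alpha_j\asymp B$. Inequality (11) and its equality case give $\sum_jc_j\asymp B^\rho e^{-\gamma B}$. Therefore $\mu\asymp B^{\rho-1}e^{-\gamma B}$, and

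$$\ln\alpha_j=\gamma B+(1-\rho+s_j)\ln B-g_j(\theta_B)+O(1). \tag{14}$$

These two relations determine the path up to a bounded term.

**Lemma 6** *Let $\theta'_B$ be a tame curve at bounded distance from $V_T$, not necessarily in $S_B$. If it satisfies (13) and (14) with some positive $\alpha'_j$, then $\theta_B-\theta'_B=O(1)$.*

**Proof.** Otherwise $R=\|\theta_B-\theta'_B\|\to\infty$, and $(\theta_B-\theta'_B)/R$ converges to a unit vector $v\in V_T$. Subtracting the two versions of (13) and of (14) gives

$$\langle\theta_B-\theta'_B,Qv\rangle=\sum_j(\alpha_j-\alpha'_j)g_j(v),\qquad \ln\frac{\alpha_j}{\alpha'_j}=-(g_j(v)+o(1))R.$$

By the second relation, every term of the sum with $g_j(v)\ne0$ is eventually negative. The left side of the first relation is zero if $Qv=0$, and eventually positive otherwise. So $Qv=0$ and all $g_j(v)=0$. By (8), $v=0$, a contradiction. ∎

### 7.4 Expansion

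Suppose that

$$\theta_B=\sum_{t=0}^k\theta^tL_t+r,\qquad\theta^t\in V_T,\qquad r=o(L_k).$$

This holds for $k=0$. If $r$ is bounded, it converges, and we obtain (5) with $K=k$. Otherwise $R=\|r\|\to\infty$, and $r/R$ converges to a unit vector $v$. This vector lies in $V_T$, because $r$ stays at bounded distance from $V_T$. We show that $R\sim cL_{k+1}$ for some $c>0$.

By (14),

$$\ln\alpha_j=\ell_j-(g_j(v)+o(1))R,$$

where $\ell_j$ is a fixed linear combination of $L_0,\dots,L_{\max(k,1)}$. Apply (13) to $v$. Its left side is

$$\sum_{t\le k}\langle Q\theta^t,v\rangle L_t+\langle r,Qv\rangle.$$

If $Qv=0$, this is zero. If $Qv\ne0$ and all the coefficients $\langle Q\theta^t,v\rangle$ vanish, it has order $R$. Otherwise its absolute value has order $L_t$, where $t$ is the first index with a nonzero coefficient.

The set $N=\{j:g_j(v)\ne0\}$ is nonempty. Indeed, if it were empty, the left side would vanish, so $Qv=0$, and (8) would give $v=0$.

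Choose $j\in N$ such that $\alpha_j$ has the largest order. Either two terms of this order on the right side of (13) have opposite signs, or the absolute value of the right side has order $\alpha_j$. This leaves three cases.

1. Some $j'\in N$ has $\alpha_{j'}\asymp\alpha_j$ and $g_j(v)g_{j'}(v)<0$. Then $(g_j(v)-g_{j'}(v)+o(1))R=\ell_j-\ell_{j'}$.
2. We have $\alpha_j\asymp R$. Since $\ln R=o(R)$, this gives $(g_j(v)+o(1))R=\ell_j$.
3. We have $\alpha_j\asymp L_t$, with $t$ as above. Then $(g_j(v)+o(1))R=\ell_j-L_{t+1}$.

In each case, $R$ is equivalent to a linear combination of $L_0,\dots,L_{k+1}$. Since $R\to\infty$ and $R=o(L_k)$, this combination is $cL_{k+1}$ with $c>0$. We set $\theta^{k+1}=cv$ and continue.

When $k\ge1$, the function $L_{k+1}$ can only appear in case 3, with $t=k$. Consequently, every coefficient $\theta^k$ constructed with $k\ge2$ satisfies

$$\langle Q\theta^t,\theta^k\rangle=0\ \text{ for }t<k-1,\qquad\langle Q\theta^{k-1},\theta^k\rangle\ne0. \tag{15}$$

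By the choice of $j$ in $N$, it also satisfies, for every pair $j$,

$$g_j(\theta^k)\ne0\ \Longrightarrow\ \alpha_j=O(L_{k-1}). \tag{16}$$

By (15), $Q\theta^{k-1}$ is outside the span of $Q\theta^0,\dots,Q\theta^{k-2}$. Thus, if the construction reaches $\theta^K$, the vectors $Q\theta^0,\dots,Q\theta^{K-1}$ are linearly independent. The range of $Q$ has dimension $(M-1)d$, so the construction stops with $K\le(M-1)d$. This proves (b) for the path.

### 7.5 Rate

The expansion gives $\theta_B-B\theta^0=O(\ln B)$. Hence

$$\langle Q\theta^0,\theta_B\rangle=B-\frac{\|Q(\theta_B-B\theta^0)\|^2}{2B}=B+o(1). \tag{17}$$

In particular, $\langle Q\theta^0,\theta^t\rangle=0$ for $1\le t\le K$.

Let $q^\infty=\lim\alpha/\sum_j\alpha_j$. If $q_j^\infty>0$, then $\alpha_j\asymp B$, and (14) gives

$$g_j(\theta_B)=\gamma B+(s_j-\rho)\ln B+O(1). \tag{18}$$

Dividing (13) by $\sum_j\alpha_j$ and passing to the limit shows that $\sum_jq_j^\infty g_j=c\langle Q\theta^0,\cdot\rangle$ on $V_T$, for some $c$. Evaluation at $\theta^0$ and (18) give $c=\gamma$, so $q^\infty\in\Delta_T$. Averaging (18) and using (12) and (17), we find

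$$\sum_js_jq^\infty_j=\rho.$$

Recall that $D=\max_j(\gamma B-g_j(\theta_B))$.

**Case $\rho<1$.** Inequality (11) gives $D\le\rho\ln B+O(1)$. The support of $q^\infty$ contains a labeled pair, so (18) gives the reverse inequality.

**Case $\rho=1$.** Now $q^\infty$ is supported on unlabeled pairs, and (18) shows that $D$ is bounded below. Suppose that $D$ is unbounded, so that $D\to\infty$. By tameness, a fixed pair $j$ attains $D$ for all large $B$. It is labeled, by (11), and it satisfies $g_j(\theta^0)=\gamma$. Relations (14) and (5) give

$$D=\ln\alpha_j+O(1)=-\sum_{t=1}^Kg_j(\theta^t)L_t+O(1).$$

Let $\kappa L_k$ be the first nonzero term on the right, so that $\kappa>0$.

By (16), a nonzero term of index $t\ge2$ forces $D\le L_t+O(1)$. Hence there is no nonzero term with $t>k$, and $D=\kappa L_k+O(1)$. The same bound gives $\kappa\le1$ when $k\ge2$. When $k=1$, we have $\alpha_j\asymp B^\kappa$. Since $q_j^\infty=0$, we also have $\alpha_j=o(B)$, so $\kappa<1$.

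Finally, let $M=2$ and $k\ge2$. Suppose that $Q\theta^k=\sum_{t<k}a_tQ\theta^t$. Orthogonality to $Q\theta^0$ gives $a_0=0$. Then $v=\theta^k-\sum_{1\le t<k}a_t\theta^t$ is a pure intercept, so all its gaps have the same absolute value. But its gaps vanish on the support of $q^\infty$, by (18), whereas $g_j(v)=-\kappa$. This contradiction shows that $Q\theta^0,\dots,Q\theta^k$ are linearly independent, so $k\le d-1$. This proves (c) for the path.

### 7.6 All Minimizers

Let $\mathcal T$ be the set of patterns of tame paths. It is nonempty and finite. Choose one path $\theta_T(B)$ for each $T\in\mathcal T$.

For each large $B$, consider the points of the compact set $S_B$ that maximize $\min_{T\in\mathcal T}\|\theta-\theta_T(B)\|$. A tame selection of these points is a tame path, with some pattern $T\in\mathcal T$. By Lemma 6, it stays at bounded distance from $\theta_T(B)$. So the maximal distance is bounded.

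Similarly, suppose that $S_B$ contained a point with $\|Q\theta\|<B$ for arbitrarily large $B$. By tameness this would hold for all large $B$, and a tame selection of such points would contradict section 7.3. This completes the proof of (a). ∎

## 8 Proofs of the Other Results

### 8.1 Proof of Theorem 2

Here every $T_i$ is a singleton and $V_T=\Theta$, so the equality in (12) has no error term. With (17), every $q'\in\Delta_T$ satisfies $\sum_jq'_jg_j(\theta_B)=\gamma B+o(1)$. On the support of $q'$ we have $g_j(\theta_B)\sim\gamma B$, and Lemma 5 gives

$$\ln c_j=s_j\ln(\lambda\gamma B)-g_j(\theta_B)+o(1).$$

Let $Z=\sum_jc_j$. If $q'$ has unlabeled share $\rho$, Gibbs' inequality yields

$$\ln Z\ge H(q')+\sum_jq'_j\ln c_j=H(q')+\rho\ln(\lambda\gamma B)-\gamma B+o(1).$$

For $q'=q^\infty$, this is an equality up to $o(1)$, because $c_j/Z\to q_j^\infty$. Therefore $q^\infty$ maximizes $H$ among such $q'$, and it equals $q$ by strict concavity.

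By (11) and $\rho<1$, the smallest gap eventually belongs to a labeled pair. For labeled pairs, $e^{-g_j(\theta_B)}/Z\to q_j$, and at least one of these limits is positive. Thus

$$D=\gamma B+\ln Z+\ln\max_{j:\,s_j=0}q_j+o(1).$$

Substituting the value of $\ln Z$ gives (7). ∎

### 8.2 Proof of Theorem 3

For $p\in\mathbb R^k$, the *twin at $p$* consists of the two inputs $\pm(1,\varepsilon p)\in\mathbb R^{k+1}$. In a labeled twin, the input with sign $+$ has class 1 and the other has class 2. Each sample below consists of an unlabeled twin at $0$, one labeled twin at a point $p_*$, and some further unlabeled twins.

Choose $\varepsilon>0$ so that each of the two clusters has diameter at most 1. A hyperplane that splits a cluster has margin at most $1/2$. The only other labeling assigns each cluster to the class of its labeled example. Its maximal margin is 1: the first coordinate attains this value, and the twin at $0$ allows no more. The weights $1/2$ on the two inputs of that twin satisfy (3). Hence $\gamma=\rho=1$, and $\mathcal T$ consists of this labeling alone.

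Consider a curve $\mathbf w=(B,\delta/\varepsilon)$, $b=0$, with $\delta\in\mathbb R^k$ tame. Both inputs of the twin at $p$ have gap $B+p^\top\delta$. Suppose that we find positive numbers $a_p=o(B)$, for the twins with $p\ne0$, such that

$$\delta=\sum_{p\ne0}a_p\,p,\qquad\ln a_p=s_pL_1-p^\top\delta+O(1), \tag{19}$$

where $s_p$ indicates whether the twin is unlabeled. Give each input of the twin at $p$ the multiplier $a_p/(2\varepsilon^2)$. Give the two inputs of the twin at $0$ equal multipliers, of order $B$, so that all multipliers sum to $B$. Then (13) and (14) hold. By Lemma 6 and Theorem 1(a), all minimizers lie within $O(1)$ of this curve. It therefore suffices to solve (19).

Let $e_1,\dots,e_k$ be the standard basis, and put $p_t=e_1+\dots+e_t$. We abbreviate $a_{p_t}$ to $a_t$ and $a_{p_*}$ to $a_*$. In both constructions,

$$\delta_t=L_t-L_{t+1}\qquad\text{for }t<k.$$

Then $L_1-p_t^\top\delta=L_{t+1}$, so (19) asks for $a_t\asymp L_t$ when $t<k$.

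**Case $0<\kappa<1$, $k\ge1$.** Place unlabeled twins at $p_1,\dots,p_k$. Take $p_*=-ce_k$ with $c=\kappa/(1-\kappa)$, and $\delta_k=(1-\kappa)L_k$. Then

$$L_1-p_k^\top\delta=-p_*^\top\delta=\kappa L_k,$$

so (19) asks for $a_k\asymp a_*\asymp L_{k-1}^\kappa$. Define

$$a_*=L_{k-1}^\kappa,\qquad a_k=\delta_k+ca_*,\qquad a_t=\delta_t-\sum_{t<t'\le k}a_{t'}\quad(t=k-1,\dots,1).$$

The first equation of (19) holds coordinate by coordinate. We have $a_k\sim cL_{k-1}^\kappa$, and downward induction gives $a_t\sim L_t$ for $t<k$.

**Case $\kappa=1$, $k\ge2$.** Place unlabeled twins at $p_1,\dots,p_{k-1}$. Take $p_*=e_k-e_{k-1}$ and $\delta_k=L_{k-1}-2L_k$. Then $-p_*^\top\delta=L_k$, so (19) asks for $a_*\asymp L_{k-1}$. Define

$$a_*=\delta_k,\qquad a_{k-1}=\delta_{k-1}+a_*,\qquad a_t=\delta_t-\sum_{t<t'<k}a_{t'}\quad(t=k-2,\dots,1).$$

Again the first equation of (19) holds. We have $a_*\sim L_{k-1}$, $a_{k-1}\sim2L_{k-1}$, and $a_t\sim L_t$ for $t<k-1$.

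In both cases, the labeled gaps equal $B-\kappa L_k$, and the unlabeled gaps are at least $B$ for large $B$. This gives the announced margin. ∎

### 8.3 Proof of Proposition 4

Assume that $\lambda_B\asymp1/B$, and let $v$ be a classifier of margin $\gamma$ with $\|Qv\|=1$. At $Bv$, the labeled losses are $O(e^{-\gamma B})$ and the entropies are $O(Be^{-\gamma B})$. So every $\theta\in S_B$ has $J(\theta)=O(e^{-\gamma B})$.

Assign each unlabeled example to a class of highest score under $\theta$, and let $g$ be the smallest gap of a given example. If the example is labeled, its loss is at least $\ln(1+e^{-g})$, so $g\ge\gamma B-O(1)$.

If it is unlabeled, its second largest probability $p$ satisfies $e^{-g}/M\le p\le\min(e^{-g},1/2)$. Its entropy is at least $p\ln(1/p)$, so

$$\max(g,\ln2)\,e^{-g}=O(Be^{-\gamma B}).$$

This first gives $g\ge\gamma B/2$ for large $B$, and then $g\ge\gamma B-O(1)$. Since $\|Q\theta\|\le B$, the margin is at least $\gamma-O(1/B)$.

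Conversely, take a class 2 example at $-1$, an unlabeled example at $1$, and a class 1 example at $2$. Here $\gamma=1$. Suppose that minimizers $(w,b)$ have margin $1-O(1/B)$. For large $B$, the threshold then lies between $-1$ and $1$, and all gaps are positive. Scaling up $(w,b)$ decreases $J$, so $w=B$. The gaps are $B-b$, $B+b$ and $2B+b$, and the assumption on the margin gives $b=O(1)$. The condition $\partial J/\partial b=0$ reads

$$\frac1{1+e^{B-b}}=\frac1{1+e^{2B+b}}+\lambda_B\frac{(B+b)\,e^{B+b}}{(1+e^{B+b})^2}.$$

Hence $e^{-B}\asymp\lambda_BBe^{-B}$, that is, $\lambda_B\asymp1/B$. ∎
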